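# When Counterfactual Data Augmentation Generalizes Out of Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual data augmentation is meant to produce classifiers that stay accurate when spurious contexts change. We determine how many augmented examples this takes. Unbiased augmentation is not enough: even for thresholds on a line, every method that returns a deterministic classifier can incur nearly twice the optimal worst-case error. A randomized ensemble, in contrast, comes within $\varepsilon$ of the optimum with probability $1-\delta$ from $O((d+a+\log(1/\delta))/\varepsilon^2)$ examples, and this is optimal. Here $d$ is the VC dimension of the classifiers in one fixed environment, and $a$ is the VC dimension of the environments for one fixed classifier. The joint dimension that governs earlier bounds can be infinite while $d=a=1$, so this settles a question of Montasser, Shao and Abbe (2024). For arbitrary families of environments, we then give a necessary and sufficient condition for learning a VC class together with a valid robustness certificate. In that generality, the costs of learning and of auditing multiply instead of adding.

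## 1 Introduction

A classifier that relies on a spurious context, such as the sentiment of a review, can fail when the relation between context and label changes. Causal models describe such out-of-distribution (OOD) changes as interventions on the context (Arjovsky et al., 2019; Veitch et al., 2021). Counterfactual data augmentation (CDA) prepares for them by rewriting each training example as it would have appeared in other contexts (Kaushik et al., 2020). Mouli et al. (2022) showed that a machine which guesses an example's most likely context can impose too little invariance. They proposed sampling the context from its posterior, or covering all likely contexts. Their analysis leaves open whether a classifier trained on finitely many *correctly* augmented examples is robust on new ones.

Guarantees are known for finitely many contexts (Feder et al., 2023) and for linear predictors (Bai et al., 2025). For general classifiers and transformations, Montasser et al. (2024) bound the sample complexity by the VC dimension of all compositions of a classifier with a transformation. They show that proper learners can require this many examples, and leave open whether improper learners can do better. If the context of each example can be chosen separately and without restriction, the problem becomes adversarially robust learning. There, improper learning is necessary (Montasser et al., 2019), and bagging attains the optimal rates (Montasser, 2026; Hanneke and Shaeiri, 2026). These results do not cover environments that act jointly on a population, where the adversarial risk can be far above the OOD risk.

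This paper gives three results.

1. We find the optimal sample complexity of OOD learning in terms of two separate dimensions (Theorem 1). Neither exceeds the joint dimension, and both can equal one when it is infinite. Randomized prediction is necessary (Proposition 1), and guessing the context adds an error of the order of the probability of a wrong guess (Corollary 1).
2. With no assumption on the environments, we characterize when a VC class can be learned with a valid certificate of robustness (Theorem 2 and Corollary 2). Some near-optimal predictor must pass an audit of bounded size.
3. In this general setting, the sample complexity can be the audit size *times* the VC dimension, up to a logarithm (Theorem 3).

Our learners are forms of bagging (Breiman, 1996). We take from Hanneke and Shaeiri (2026) the idea of bounding the gap between in-bag and out-of-bag losses by a Rademacher average. The new step in Theorem 1 is that this gap is small for every environment at once, at no cost in the complexity of the environments. That complexity is then paid for only one predictor at a time.

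## 2 Out-of-Distribution Risk

We first fix the causal model, the augmented data and the learning objective.

**Structural causal model.** A *unit* $u$ lists the values of all exogenous variables: the content, the noise, and the context $Z$ seen in training. Units have an unknown distribution $P$, under which these variables may be arbitrarily dependent. A unit has a label $y(u)\in\{0,1\}$ that the context does not affect. Under $do(Z=z)$ it produces the input $X_u(z)\in\mathcal X$. The maps $X_u$ need not be invertible, so an input may be compatible with several contexts.

**Environments.** An *environment* $t$ assigns a context $t(u)$ to each unit, and $\mathcal T$ is a known family of environments. Constant maps are the interventions $do(Z=z)$. Maps that depend on $y(u)$ create spurious correlations. The setting of Montasser et al. (2024) is the case where $u=(x,y)$ and contexts are transformations of $x$.

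**Augmentation.** Given an observed pair $(x,y)$, an *exact machine* draws one unit $u$ from $P(\cdot\mid X=x,Y=y)$ and returns the counterfactuals $X_u(t(u))$ for $t\in\mathcal T$. This implements the remedy of Mouli et al. (2022), with the label included in the evidence. The drawn unit has marginal law $P$, so $n$ augmented examples correspond to $n$ independent units. Our learners use only the labels and the counterfactual inputs. Our lower bounds hold even for learners that see the drawn units, and use a fixed training context unless stated otherwise.

**Predictors.** A predictor is a function $f:\mathcal X\to[0,1]$ giving the probability of predicting $1$. It is *deterministic* if it takes values in $\{0,1\}$. We fix a class $\mathcal H$ of deterministic classifiers and write $\mathcal F$ for its finite convex combinations. The loss
$$\ell(f,t,u)=\big|f\big(X_u(t(u))\big)-y(u)\big|$$
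is the probability of a mistake, and it is affine in $f$. Let $L_t(f)$ be its mean under $P$, and $\hat L_{S,t}(f)$ its mean over a sample $S$ of units.

**Definition 1 (OOD risk).** The OOD risk, its empirical version, and the optimal risk are
$$R(f)=\sup_{t\in\mathcal T}L_t(f),\qquad \hat R_S(f)=\sup_{t\in\mathcal T}\hat L_{S,t}(f),\qquad \mathrm{OPT}=\inf_{f\in\mathcal F}R(f).$$
We also write $\mathrm{OPT}_{\mathcal H}=\inf_{h\in\mathcal H}R(h)\ge\mathrm{OPT}$.

**Definition 2 (Learning and audit dimensions).** The *learning dimension* $d$ and the *audit dimension* $a$ are the least positive integers, or $\infty$, such that
$$\mathrm{VC}\{\ell(h,t,\cdot):h\in\mathcal H\}\le d\ \text{ for all }t,\qquad \mathrm{VC}\{\ell(h,t,\cdot):t\in\mathcal T\}\le a\ \text{ for all }h.$$

Thus $d$ measures the cost of learning in one environment, and $a$ the cost of testing one classifier in all environments. Apart from the convention that they are at least one, both are at most the *joint* dimension $\mathrm{VC}\{\ell(h,t,\cdot):h\in\mathcal H,t\in\mathcal T\}$, and $d\le\mathrm{VC}(\mathcal H)$.

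We assume that suprema and learning rules are measurable, and that $n$ is even (otherwise discard an example). The letters $c,C$ denote positive universal constants.

## 3 Example: Unbiased Augmentation Is Not Enough

**Monotone responses.** Suppose an encoder maps each review to a real score, and $\mathcal H$ is the class of thresholds. The context is the strength of the reviewer's sentiment, and the environments are the interventions $do(Z=z)$. Assume only that each $X_u(z)$ is nondecreasing in $z$.

Then $d=1$. Also $a=1$, because the sets of units above a fixed threshold form a chain as $z$ varies, and comparing with the label does not change VC dimension. The joint dimension, however, can be infinite. Let $E_1,E_2,\dots$ list the finite subsets of a countable set of units, and put $X_u(z)=2z+\mathbf 1[u\in E_z]$. In context $z$, the threshold $2z+1$ selects exactly $E_z$.

**A review task on which deterministic classifiers fail.** Let $\mathcal X=\{0,\dots,M\}$ and $\mathcal H=\{h_1,\dots,h_M\}$, where $h_j(x)=\mathbf 1[x\ge j]$. A review has a helpfulness label $y$ and is either *clear* or *borderline*. It also has bits $b_1,\dots,b_M$, where $b_j$ says whether its author is sarcastic in context $j$. The environments are $do(Z=j)$ for $j=0,\dots,M$, and Table 1 gives the scores.

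| Review | Context | Sarcasm | Score $X$ |
|---|---|---|---|
| clear | any | any | $My$ |
| borderline | $0$ | any | $My$ |
| borderline | $j\ge1$ | $b_j=0$ | $j-1+y$ |
| borderline | $j\ge1$ | $b_j=1$ | $j-y$ |

*Table 1: The context shifts the score of a borderline review, and sarcasm swaps the scores of helpful and unhelpful reviews.*

Here $d=1$. As the environment varies, $h_i$ has at most four error sets: the empty set, and the borderline reviews with $y=0$, with $y=1$, or with $b_i=1$. Hence $a\le2$.

Fix $\beta\in(0,1)$. Under $P_\circ$, all variables are independent, the label and review type are uniform, and each $b_j$ is $0$ with probability $\beta$. For $\theta\in\{1,\dots,M\}$, let $P_\theta$ be $P_\circ$ conditioned on $b_\theta=0$.

**Proposition 1.** *Let $M\ge\beta^{-(n+1)}$. Every $P_\theta$ has $\mathrm{OPT}_{\mathcal H}\le1/4$. For every learner that maps $n$ units to a deterministic classifier $g$, not necessarily in $\mathcal H$, there is a $\theta$ under which $R(g)\ge(1-\beta)/2$ with probability at least $1-\beta$.*

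*Proof.* Under $P_\theta$, the classifier $h_\theta$ makes no errors in contexts $0$ and $\theta$. In any other context $j$ it is constant on $\{j-1,j\}$, so its error is $1/4$.

If $g(0)=1$ or $g(M)=0$, then $g$ has error at least $1/2$ in context $0$. Set $\hat\jmath=0$ in this case. Otherwise, let $\hat\jmath$ be the least $j$ with $g(j-1)=0$ and $g(j)=1$. In context $\hat\jmath$, the classifier errs on every borderline review with $b_{\hat\jmath}=1$. So $R(g)\ge(1-\beta)/2$ unless $\hat\jmath=\theta$. Since $P_\theta^n\le\beta^{-n}P_\circ^n$,
$$\frac1M\sum_\theta P_\theta^n(\hat\jmath=\theta)\le\frac{\beta^{-n}}M\le\beta.\qquad\blacksquare$$

No sample size depending only on $d$, $a$ and the accuracy therefore gives a deterministic classifier an approximation factor below two. This holds although every context is covered and every counterfactual is exact. Related obstacles to derandomization, for proper or computationally efficient learners, are known in multi-distribution learning (Zhang et al., 2024; Larsen et al., 2024).

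## 4 Solution: CDA by a Half-Sample Ensemble

The remedy is to train on halves of the augmented data and average the results. Fix any deterministic training rule $B$ that returns $B(S)\in\mathcal F$ with $\hat R_S(B(S))\le\inf_{f\in\mathcal F}\hat R_S(f)+1/n$.

**Definition 3 (Half-sample ensemble).** Arrange the $n=2k$ units in pairs $(u_{j,+},u_{j,-})$. For $\sigma\in\{+,-\}^k$, let $S_\sigma=(u_{j,\sigma_j})_{j\le k}$. The ensemble is
$$\hat f=2^{-k}\sum_\sigma B(S_\sigma).$$

A unit enters or leaves a half-sample together with all its counterfactuals. The rule does not need to know $d$ or $a$.

**Theorem 1 (Optimal sample complexity of CDA).**

**(a)** *For every causal model, $\mathcal H$, $\mathcal T$, $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R(\hat f)\le\mathrm{OPT}+C\sqrt{\frac{d+a+\log(1/\delta)}{n}}.$$

**(b)** *For all $d,a\ge1$ and $\varepsilon,\delta\in(0,c)$, there is a problem with dimensions at most $d$ and $a$ on which every learner needs $n\ge c\,(d+a+\log(1/\delta))/\varepsilon^2$ to guarantee risk at most $\mathrm{OPT}_{\mathcal H}+\varepsilon$ with probability $1-\delta$. The learner may output any predictor.*

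The proof is in Appendix A.2. For **(a)**, we pass from test loss to out-of-bag loss one predictor at a time, which costs $a$. We then pass from out-of-bag loss to in-bag loss one environment at a time, which costs $d$. After averaging over $\sigma$, the second comparison holds for every sample, so it needs no union bound over environments. For **(b)**, we hide one slightly worse environment among $2^a$ candidates.

Together with Proposition 1, this answers the question of Montasser et al. (2024). Randomized improper learners avoid the joint dimension entirely. Deterministic ones can avoid it at the price of a factor of two, and of no smaller factor. The majority vote $\mathbf 1[\hat f\ge1/2]$ attains this factor because its loss is pointwise at most twice that of $\hat f$.

The full average need not be computed. If $\mathcal H$ has dual VC dimension $d^*$, then sampling $O((d^*+\log(1/\delta))/\varepsilon^2)$ classifiers from the ensemble approximates $\hat f$ within $\varepsilon$ at every input, with probability $1-\delta$ (see Hanneke and Shaeiri, 2026).

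**Guessing the context.** Now suppose the machine guesses a context $\hat z(x)$ and draws its unit from $P(\cdot\mid X=x,Y=y,Z=\hat z(x))$. It may act arbitrarily when this conditioning is impossible. Let $\eta=P(Z\ne\hat z(X))$.

**Corollary 1.** *With data from this machine, with probability at least $1-\delta$,*
$$R(\hat f)\le\mathrm{OPT}+2\eta+C\sqrt{\frac{d+a+\log(1/\delta)}{n}}.$$
*Conversely, for every $\eta<1/4$ there is a problem with $d=a=1$, in which $\hat z$ is the most likely context, where every learner has worst-case expected excess risk at least $\eta/2$ for every $n$.*

The proof is in Appendix A.3.

## 5 CDA with a Certificate

The audit dimension constrains every classifier, including poor ones, and it can be infinite. We now drop all assumptions on $\mathcal T$ and ask when CDA can deliver a predictor together with a trustworthy bound on its OOD risk.

**Definition 4 (Certified learner).** A *$\delta$-certified learner* maps $n$ units to $\hat f\in\mathcal F$ and $\hat r\in[0,1]$, such that $\Pr(R(\hat f)>\hat r)\le\delta$ for every distribution $P$ of units.

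**Definition 5 (Audit curve).** The *audit risk* of $f$ at size $m$ is $R_m(f)=\mathbb E_{S\sim P^m}\hat R_S(f)$. The *audit curve* is $\mathrm{OPT}_m=\inf_{f\in\mathcal F}R_m(f)$.

An auditor draws $m$ fresh units and then chooses the environment that is worst for them. Jensen's inequality gives $R\le R_m$. Averaging over subsamples of size $m$ gives $R_{m'}\le R_m$ for $m'\ge m$. Similar batch objectives appear in distributionally robust optimization (Levy et al., 2020).

The next theorem shows that the audit curve controls the best possible certificate from both sides, for each distribution separately.

**Theorem 2 (The audit curve determines what can be certified).** *Let $\mathcal T$ be arbitrary, and let $v=\max\{\mathrm{VC}(\mathcal H),1\}$ be finite.*

**(a)** *There is a $\delta$-certified learner such that, for every $P$ and every $m\ge1$,*
$$\mathbb E\,\hat r\le\mathrm{OPT}_m+C\sqrt{\frac{mv+\log(1/\delta)}{n}}.$$

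**(b)** *Every $\delta$-certified learner satisfies, for every $P$ and every $m\ge1$,*
$$\mathbb E\,\hat r\ge\mathrm{OPT}_m-\delta-\frac{n^2}{m}.$$

The proof is in Appendix A.4. For **(a)**, we bag blocks of $m$ units and allow each block its own worst environment. For **(b)**, a learner cannot tell $P$ from the empirical distribution of a much larger sample, and its certificate must be valid for both.

Call $(\mathcal H,\mathcal T)$ *certifiably learnable* if, for all $\varepsilon,\delta>0$, some $\delta$-certified learner with a finite sample size has $\mathbb E\,\hat r\le\mathrm{OPT}+\varepsilon$ for every $P$.

**Corollary 2.** *If $\mathrm{VC}(\mathcal H)<\infty$, then $(\mathcal H,\mathcal T)$ is certifiably learnable if and only if*
$$\lim_{m\to\infty}\ \sup_P\,(\mathrm{OPT}_m-\mathrm{OPT})=0.$$

*Proof.* For sufficiency, choose first $m$ and then $n$ large in (a). For necessity, (b) with $\delta=\varepsilon$ gives $\mathrm{OPT}_m-\mathrm{OPT}\le2\varepsilon+n^2/m$ for every $P$. $\blacksquare$

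This clarifies the role of counterfactual invariance. If $f(X_u(z))$ does not depend on $z$, then $R_1(f)=R(f)$, so $f$ passes an audit of size one. Certified robustness requires only that some near-optimal predictor pass an audit of bounded size. When $\mathcal T$ contains all maps, $R_1=R$ for every predictor, and the case $m=1$ of (a) gives the agnostic rate of Hanneke and Shaeiri (2026), here in expectation and for randomized predictors.

In view of Theorem 1, one might hope to replace $mv$ by $m+v$ in (a). This is impossible, even for learners that give no certificate.

**Theorem 3 (The costs can multiply).** *For every $m\ge1$ and every even $K\ge16$, there is a problem with $\mathrm{VC}(\mathcal H)\le CK\log(mK)$ and a finite family of distributions with the following properties. Each distribution has $\mathrm{OPT}_m\le1/16$. Every learner that uses $n\le mK/2$ units and outputs an arbitrary predictor $\hat f$ has $\mathbb E\,R(\hat f)\ge1/8$ on one of them.*

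The proof is in Appendix A.5.

The square in Theorem 2(b) is also necessary. Take a single classifier and, for each set of $m$ units, an environment in which it errs on exactly that set. Then $\mathrm{OPT}_m=1$. Report $\hat r=1/2$ if no unit repeats in the sample, and $\hat r=1$ otherwise. If $R>1/2$, then some $m$ units carry half of the mass. The birthday bound therefore makes this certificate valid once $n\ge C_\delta\sqrt m$, where $C_\delta$ depends only on $\delta$. Under the uniform distribution on a very large set, $\mathbb E\,\hat r$ is close to $1/2$.

## 6 Conclusions

Correct counterfactuals do not by themselves make a trained classifier robust. With a randomized ensemble, the optimal number of augmented examples is the cost of learning in one environment plus the cost of auditing one classifier. For arbitrary environments, the audit curve decides whether robustness can be learned and certified, and the two costs can multiply.

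These results count augmented examples. They do not bound the number of counterfactuals per example or the time needed to minimize the empirical OOD risk. Corollary 2 concerns certified learners with outputs in $\mathcal F$, and we leave open a characterization for each pair $(\mathcal H,\mathcal T)$ without certificates. The good predictor in Theorem 3 is a mixture, and we do not know whether the product is needed to compete with single classifiers.

## A Appendix

### A.1 Standard results

We use three known facts.

**(F1) VC bounds** (Vershynin, 2018, Theorem 8.3.23 and its proof). Let $\mathcal G$ be a class of binary functions of VC dimension at most $v$, where $v\ge1$. For fixed points $w_j$, independent uniform signs $\sigma_j$, and i.i.d. variables $W_j$,
$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1k\sum_{j\le k}\sigma_jg(w_j)\Big|\le C_0\sqrt{\frac vk},\qquad \mathbb E\sup_{g\in\mathcal G}\Big|\frac1k\sum_{j\le k}g(W_j)-\mathbb Eg(W_1)\Big|\le C_0\sqrt{\frac vk}.$$
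Here $C_0$ is universal. The suprema are unchanged if $\mathcal G$ is replaced by its convex hull.

**(F2) Bounded differences** (Boucheron et al., 2013, Theorem 6.2 and its proof). If $G$ is a function of $k$ independent variables, and changing one of them changes $G$ by at most $1/k$, then $\mathbb E\exp(\lambda(G-\mathbb EG))\le\exp(\lambda^2/(8k))$ for all $\lambda>0$.

**(F3) Agnostic lower bound** (Anthony and Bartlett, 1999, Theorem 5.2). For $\varepsilon,\delta\in(0,c)$, learning a binary class of VC dimension $d\ge1$ to excess error $\varepsilon$ with probability $1-\delta$ requires at least $c(d+\log(1/\delta))/\varepsilon^2$ examples.

### A.2 Proof of Theorem 1

**(a)** Write $B_\sigma=B(S_\sigma)$ and $\hat L_{\sigma,t}=\hat L_{S_\sigma,t}$. Let $\mathbb E_\sigma$ denote the uniform average over $\sigma$ with the sample fixed. Choose $f^*\in\mathcal F$ with $R(f^*)\le\mathrm{OPT}+1/n$. Since the loss is affine, for every $t$,
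$$L_t(\hat f)=\mathbb E_\sigma\big[(L_t-\hat L_{-\sigma,t})(B_\sigma)\big]+\mathbb E_\sigma\big[(\hat L_{-\sigma,t}-\hat L_{\sigma,t})(B_\sigma)\big]+\mathbb E_\sigma\big[\hat L_{\sigma,t}(B_\sigma)\big].\tag{1}$$

For every sample and every $t$, the middle term is at most
$$\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1k\sum_{j\le k}\sigma_j\big(\ell(f,t,u_{j,-})-\ell(f,t,u_{j,+})\big)\le2C_0\sqrt{d/k},$$
by two applications of (F1) to $\{\ell(h,t,\cdot):h\in\mathcal H\}$.

For the other terms, define
$$G_\sigma=\sup_t\,(L_t-\hat L_{-\sigma,t})(B_\sigma),\qquad G'_\sigma=\sup_t\,(\hat L_{\sigma,t}-L_t)(f^*).$$
The first term of (1) is at most $\mathbb E_\sigma G_\sigma$. For the last term, the definition of $B$ gives
$$\hat L_{\sigma,t}(B_\sigma)\le\hat R_{S_\sigma}(f^*)+1/n\le\mathrm{OPT}+2/n+G'_\sigma.$$
None of these bounds depends on $t$. Therefore
$$R(\hat f)\le\mathrm{OPT}+2/n+2C_0\sqrt{d/k}+\mathbb E_\sigma G_\sigma+\mathbb E_\sigma G'_\sigma.\tag{2}$$

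Put $\mu=C_0\sqrt{a/k}$. For a fixed mixture $f=\sum_ip_ih_i$ and $S\sim P^k$, (F1) gives
$$\mathbb E\sup_t|(L_t-\hat L_{S,t})(f)|\le\sum_ip_i\,\mathbb E\sup_t|(L_t-\hat L_{S,t})(h_i)|\le\mu.\tag{3}$$

For each fixed $\sigma$, the samples $S_\sigma$ and $S_{-\sigma}$ are independent, each with law $P^k$. Conditioning on $S_\sigma$ fixes $B_\sigma$. Hence (3) and (F2) give $\mathbb E\exp(\lambda(G_\sigma-\mu))\le\exp(\lambda^2/(8k))$. By Jensen's inequality,
$$\mathbb E\exp\big(\lambda(\mathbb E_\sigma G_\sigma-\mu)\big)\le\mathbb E_\sigma\mathbb E\exp\big(\lambda(G_\sigma-\mu)\big)\le\exp\big(\lambda^2/(8k)\big).$$
The Chernoff bound now gives $\mathbb E_\sigma G_\sigma\le\mu+\sqrt{\log(2/\delta)/(2k)}$ with probability at least $1-\delta/2$. The same argument applies to $G'_\sigma$, since $f^*$ is fixed. Substituting both bounds into (2) proves (a).

**(b)** We give two problems. The harder of the two yields the stated bound.

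*The term $d+\log(1/\delta)$.* Take one environment, $d$ inputs, units $(x,y)$, and all binary classifiers. The class contains the Bayes classifier $h^*$, and the excess risk of a predictor $f$ is
$$\mathbb E\big[\,|2P(Y=1\mid X)-1|\cdot|f(X)-h^*(X)|\,\big].$$
Rounding $f$ at $1/2$ gives a member of $\mathcal H$ and at most doubles this quantity. So (F3) applies.

*The term $a$.* We may assume $a\ge8$, since otherwise the first problem suffices. Let $M=2^a$. Units are pairs $(y,b)\in\{0,1\}\times\{0,1\}^M$, and the inputs are $0,1,\star$. In environment $j\in\{1,\dots,M\}$, a unit shows $\star$ if $b_j=1$ and shows $y$ otherwise. Let $\mathcal H=\{h_0,h_1\}$, where $h_s(0)=0$, $h_s(1)=1$ and $h_s(\star)=s$. The learning dimension is $1$, and the audit dimension is at most $\log_2M=a$.

Let $P_\circ$ be uniform and let $\gamma=12\varepsilon<1$. Define $P_{s,j}$ by its density $1+\gamma\mathbf 1[y=s](2b_j-1)$ with respect to $P_\circ$. Under $P_{s,j}$ we have $R(h_s)=1/4$, while every predictor satisfies
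$$L_j(f)\ge\frac{1+\gamma}4|f(\star)-s|+\frac14\big(1-|f(\star)-s|\big)=\frac14+3\varepsilon|f(\star)-s|.$$
A successful learner thus has $|f(\star)-s|\le1/3$, and so identifies $s$.

Let $Q_s=M^{-1}\sum_jP_{s,j}^n$. Under $P_\circ$, the product of the densities for $j$ and $j'$ has mean $1$ if $j\ne j'$, and mean $1+\gamma^2/2$ if $j=j'$. If $n\gamma^2\le a$, it follows that
$$\chi^2(Q_s\,\|\,P_\circ^n)=\frac{(1+\gamma^2/2)^n-1}{M}\le\frac{\exp(a/2)}{2^a}\le\frac14.$$
Using $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and the triangle inequality gives $\mathrm{TV}(Q_0,Q_1)\le1/2$. Any estimate of $s$ then fails with probability at least $1/4$ under some $P_{s,j}$. Hence $n>a/(144\varepsilon^2)$ is necessary. $\blacksquare$

### A.3 Proof of Corollary 1

Let $\tilde P$ be the law of the unit drawn by the guessing machine. The true posterior given $(x,y)$ is a mixture in which the machine's distribution has weight $P(Z=\hat z(x)\mid x,y)$. Averaging over $(x,y)$ gives $\mathrm{TV}(P,\tilde P)\le\eta$. Replacing $P$ by $\tilde P$ therefore changes each $L_t(f)$, and hence $R(f)$ and $\mathrm{OPT}$, by at most $\eta$. Applying Theorem 1(a) to $\tilde P$ proves the upper bound.

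For the converse, use the inputs $0,1,\star$ and the class $\{h_0,h_1\}$ from Appendix A.2, with contexts $0$ and $1$. There are two kinds of unit.

- A *plain* unit has training context $0$ and shows its label in both contexts.
- A *sarcastic* unit has training context $1$. It shows its label in context $1$ and shows $\star$ in context $0$.

The only environment is $do(Z=0)$. Under $P_s$, for $s\in\{0,1\}$, labels are uniform, and the sarcastic units have total mass $\eta$ and label $s$.

Since $2\eta<1/2$, the most likely context is always $0$. It is wrong with probability $\eta$. The machine always returns a plain unit, so the data have the same law under $P_0$ and $P_1$. Under $P_s$ we have $R(h_s)=0$ and $R(f)\ge\eta|f(\star)-s|$. Averaging over $s$ gives expected excess risk at least $\eta/2$. $\blacksquare$

### A.4 Proof of Theorem 2

**(a)** Reserve half of the units as a validation sample $V$. We first build a predictor $\hat f_m$ for each $m\le n/2$, and then select among these.

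*Step 1: bagging blocks.* This step adapts the leave-one-out argument of Hanneke and Shaeiri (2026). Divide the training half into $K=\lfloor n/(2m)\rfloor$ blocks $W_1,\dots,W_K$ of size $m$, discarding any remainder. For a set $A$ of block indices, choose $g_A\in\mathcal F$ that minimizes $\sum_{i\in A}\hat R_{W_i}(f)$ up to an additive $1$. The choice depends only on the multiset of these blocks. Put $\hat f_m=2^{-K}\sum_{A\subseteq\{1,\dots,K\}}g_A$.

For the analysis, add an independent block $W_J$, where $J=K+1\ge n/(2m)$. With the blocks fixed, let $A$ be a uniform subset of $\{1,\dots,J\}$, and define
$$f_i^{\rm out}=\mathbb E_A[g_A\mid i\notin A],\qquad f_i^{\rm in}=\mathbb E_A[g_A\mid i\in A].$$
Then $f_J^{\rm out}=\hat f_m$. By exchangeability of the blocks,
$$\mathbb E\,R_m(\hat f_m)=\frac1J\,\mathbb E\sum_{i\le J}\hat R_{W_i}(f_i^{\rm out}).\tag{4}$$

Fix the blocks, any $f\in\mathcal F$, and any environments $t_1,\dots,t_J$. The maps $\Lambda_i=\hat L_{W_i,t_i}$ are affine and satisfy $\Lambda_i\le\hat R_{W_i}$. By the choice of $g_A$,
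$$\sum_i\Lambda_i(f_i^{\rm in})=2\,\mathbb E_A\sum_{i\in A}\Lambda_i(g_A)\le2\,\mathbb E_A\Big[1+\sum_{i\in A}\hat R_{W_i}(f)\Big]=2+\sum_i\hat R_{W_i}(f).\tag{5}$$

Let $\sigma_i=1$ if $i\notin A$ and $\sigma_i=-1$ otherwise, and let $u_{i,l}$ be the $l$-th unit of $W_i$. Then
$$\begin{aligned}\sum_i\big(\Lambda_i(f_i^{\rm out})-\Lambda_i(f_i^{\rm in})\big)&=2\,\mathbb E_A\sum_i\sigma_i\Lambda_i(g_A)\\&\le\frac2m\sum_{l\le m}\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_i\sigma_i\,\ell(h,t_i,u_{i,l})\le2C_0\sqrt{vJ}.\end{aligned}\tag{6}$$
The last inequality is (F1): for fixed $l$, the losses are the errors of $h$ on $J$ fixed labeled inputs, and the class of error functions has VC dimension at most $v$.

Add (5) and (6), and take the supremum over $t_1,\dots,t_J$. This gives
$$\sum_i\hat R_{W_i}(f_i^{\rm out})\le\sum_i\hat R_{W_i}(f)+2+2C_0\sqrt{vJ}.$$
Taking expectations, using (4), and then taking the infimum over $f$, we obtain
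$$\mathbb E\,R_m(\hat f_m)\le\mathrm{OPT}_m+2/J+2C_0\sqrt{v/J}\le\mathrm{OPT}_m+C\sqrt{mv/n}.\tag{7}$$

*Step 2: the certificate.* Let $s_m=\sqrt{\log(2^m/\delta)/n}$ and $\hat r_m=\hat R_V(\hat f_m)+s_m$. Output the predictor with the smallest $\hat r_m$, together with $\hat r=\min\{1,\min_m\hat r_m\}$.

Condition on the training half. For any one environment $t$, Hoeffding's inequality gives
$$\Pr\big(\hat r_m<L_t(\hat f_m)\big)\le\exp(-ns_m^2)=\delta2^{-m}.$$
Taking a sequence of environments whose risks increase to $R(\hat f_m)$ shows that $\Pr(\hat r_m<R(\hat f_m))\le\delta2^{-m}$. A union bound over $m$ proves that the learner is $\delta$-certified.

For $m\le n/2$, monotonicity of the audit risk gives
$$\mathbb E\,\hat r\le\mathbb E\,R_{n/2}(\hat f_m)+s_m\le\mathbb E\,R_m(\hat f_m)+s_m,$$
and (7) yields the claim. For $m>n/2$, the claimed bound exceeds $1$ once $C\ge2$.

**(b)** We use the sample–resample argument from distribution-free inference (Barber, 2020). Draw $N=m+n$ independent units from $P$, and let $P'$ be their empirical distribution. Draw $n$ indices independently and uniformly from $\{1,\dots,N\}$, and run the learner on the corresponding units. Given $P'$, its input is an i.i.d. sample from $P'$. Writing $R'$ for the OOD risk under $P'$, validity gives $\Pr(R'(\hat f)>\hat r)\le\delta$.

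Let $D$ be the event that the indices are distinct. Then $\Pr(D^c)\le n(n-1)/(2N)$, and conditioning on $D$ changes any probability by at most $\Pr(D^c)$. Since $R'(\hat f)-\hat r\le1$,
$$\mathbb E[R'(\hat f)-\hat r\mid D]\le\delta+\frac{n(n-1)}{2N}.\tag{8}$$

Given $D$, the learner's input has law $P^n$, and the unselected units form an independent sample $T\sim P^m$. For every $f$ we have $R'(f)\ge(m/N)\hat R_T(f)\ge\hat R_T(f)-n/N$. Because $\hat f\in\mathcal F$ is independent of $T$ given $D$,
$$\mathbb E[R'(\hat f)\mid D]\ge\mathrm{OPT}_m-n/N.$$
Also, $\mathbb E[\hat r\mid D]$ is the expected certificate under $P$. Combining these facts with (8) gives
$$\mathbb E_P\,\hat r\ge\mathrm{OPT}_m-\delta-\frac{n(n+1)}{2N}\ge\mathrm{OPT}_m-\delta-\frac{n^2}m.\qquad\blacksquare$$

### A.5 Proof of Theorem 3

**The causal model.** Let $N=mK$, and let $\mathcal A$ be the collection of subsets of $\{1,\dots,N\}$ of size $N/2$. The hidden parameter is $\theta\in\{0,1\}^{\mathcal A}$. For an index $i$, write $\theta|_i=(\theta_A)_{A\ni i}$. A *clue* is any pair of the form $(i,\theta|_i)$, and a unit is a clue together with a label $y$. Under $P_\theta$, the index $i$ and the label are independent and uniform, and the clue is $(i,\theta|_i)$.

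A context is a pair $z=(A,w)$ with $A\in\mathcal A$ and $w\in\{0,1\}^{\mathcal A\setminus\{A\}}$. For $b\in\{0,1\}$, let $w^b$ extend $w$ by the value $b$ at $A$, and put
$$\mathcal C_z^b=\{(i,w^b|_i):i\in A\}.$$
The inputs are $0$, $1$ and the contexts themselves. In context $z$, a unit with label $y$ shows $z$ if its clue is in $\mathcal C_z^y$, and shows $y$ otherwise. The environments are all interventions $do(Z=z)$.

A clue with index $i\in A$ records the coordinate $A$. Hence
$$\text{under }P_\theta,\text{ every unit that shows }z=(A,w)\text{ has label }\theta_A.\tag{9}$$

**The class.** Let $q=16K$. For each $q$-tuple of clues, $\mathcal H$ contains the classifier with $h(0)=0$, $h(1)=1$, and $h(z)=1$ exactly when some clue of the tuple is in $\mathcal C_z^1$.

Suppose $D\ge1$ inputs are shattered. They must be contexts, and their sets $\mathcal C_z^1$ contain at most $DN/2$ clues in total. All other clues have no effect on these inputs. Therefore $2^D\le(DN/2+1)^q\le(DN)^q$. This implies $D=O(q\log(qN))$, so $\mathrm{VC}(\mathcal H)\le CK\log(mK)$.

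**A predictor that passes the audit.** Draw $i_1,\dots,i_q$ independently and uniformly, and take the classifier of the tuple $((i_l,\theta|_{i_l}))_{l\le q}$. Let $f_\theta\in\mathcal F$ be its average. For a context $z=(A,w)$, let $s$ be the number of indices $i$ with $(i,\theta|_i)\in\mathcal C_z^1$. Then
$$f_\theta(z)=1-(1-s/N)^q.$$

If $\theta_A=0$, then $s=0$ and $f_\theta(z)=0$. By (9), $f_\theta$ has no loss in this context. If $\theta_A=1$, then by (9) only units whose index is one of these $s$ indices incur a loss. Each such loss is at most $\exp(-qs/N)$.

Consider a sample $S$ of $m$ units, and let $\rho$ be $m$ minus its number of distinct indices. At most $s+\rho$ of its units have an index in a given set of size $s$. Since $\sup_{s\ge0}s\exp(-qs/N)\le N/(2q)$, in every context simultaneously the total loss is at most $N/(2q)+\rho$. Thus
$$\hat R_S(f_\theta)\le\frac{N}{2qm}+\frac\rho m=\frac1{32}+\frac\rho m.$$
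The number $\rho$ is at most the number of pairs with equal indices, so $\mathbb E\rho\le m^2/(2N)$. Consequently,
$$\mathrm{OPT}_m\le R_m(f_\theta)\le\frac1{32}+\frac1{2K}\le\frac1{16}.$$

**No learner succeeds.** Draw $\theta$ uniformly, and then draw $n\le N/2$ units from $P_\theta$. Condition on their indices and labels and on the learner's randomness, all of which are independent of $\theta$. Choose $A\in\mathcal A$ disjoint from the sampled indices. Let $w$ be $\theta$ with coordinate $A$ removed, and put $z=(A,w)$.

No sampled clue records $\theta_A$. Both $z$ and the learner's output $\hat f$ are therefore functions of $w$, so $\hat f(z)$ is independent of the uniform bit $\theta_A$. In context $z$, all units with $i\in A$ and $y=\theta_A$ show $z$, and these have mass $1/4$. Hence
$$\mathbb E\,R(\hat f)\ge\frac14\,\mathbb E\,|\hat f(z)-\theta_A|=\frac18.$$
Some fixed $\theta$ attains at least this average. $\blacksquare$
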